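# The Simulation Cost of True Pareto Optimality: Hausdorff Recovery in Multiobjective Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

General finite-sample guarantees in multiobjective stochastic optimization ensure that returned solutions are nearly *weakly* Pareto optimal. Such solutions can be far from every Pareto point. We determine when this defect can be removed, and at what simulation cost, for $d\ge2$ Lipschitz objectives of $q$ decision variables. No convexity or separation is assumed. First, a simple filter applied to equal-allocation output converges to the Pareto set in Hausdorff distance on every problem. No procedure converges at a uniform rate, and none is consistent for the efficient set. Second, the minimax budget for attaining exclusion error $\varepsilon$, with every returned point within $\tau$ of a true Pareto point, is $\tau^{-(q+2)}+\varepsilon^{-(q+2)}\tau^{-(q+1)}$ up to logarithms. Thus, a second objective raises the budget exponent from $q+2$ to $2q+3$. Third, we find the minimax exponent for two-sided Hausdorff recovery of a Pareto set with bounded trade-offs. It equals $d(q+1)+1$ for $d\le q+1$, is constant for $q+1\le d\le q+3$, and then increases toward $(q+1)(q+2)$. For this task, adaptive sampling is polynomially better than every nonadaptive design.

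## 1 Introduction

A decision-maker who solves a multiobjective stochastic optimization (MOSO) problem receives a finite list of alternatives and expects two things of it. Every optimal trade-off should be close to a listed alternative, and every listed alternative should be close to an optimal trade-off. The Hausdorff distance between the Pareto set $\mathcal P$ and the true image $f(\hat{\mathcal E})$ of the list measures both requirements.

Ondes and Hunter (2026) identify this distance as the natural analogue of the optimality gap and explain why it resists analysis. A dominated point that ties a Pareto point on one objective may be misclassified at every budget, however poor it is on another objective. Their exclusion–inclusion gap does not penalize such points, and it converges at the single-objective rate. We return to the question that their indicator was designed to avoid: *can simulation recover the Pareto set itself, and if so, at what cost?*

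### 1.1 Hausdorff Error Under Uncertainty

Existing Hausdorff analyses in MOSO rely on problem structure. For example, Bonnel and Collonge (2014) prove convergence of sample-average solution sets under strict convexity, and Ondes and Hunter (2023) bound the discretization error for two convex quadratics. Algorithms for more general problems measure inclusion error by the amount by which a point can be improved on all objectives at once, or by a cone analogue of this amount (Auer et al. 2016, Zuluaga et al. 2016, Ararat and Tekin 2023, Nika et al. 2025). This amount vanishes at every weakly nondominated point.

In deterministic optimization, the instability of the Pareto set is classical, as is its lower semicontinuity (Sawaragi et al. 1985). The idea of approximating it by regularization goes back to Molodtsov (1978) and Nefedov (1984). Dubov (1981) replaces an unstable problem by a related one that is almost surely stable. Our concern is quantitative. To our knowledge, no minimax simulation budget was previously known for a criterion that measures distance to the Pareto set of a general Lipschitz problem.

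### 1.2 Budgets in Global Multiobjective Simulation Optimization

With one Lipschitz objective on a $q$-dimensional cube, order $\tau^{-(q+2)}$ replications yield an optimality gap of $\tau$, up to a logarithm (Yakowitz et al. 2000). Ondes and Hunter (2026) obtain the same exponent for their gap with any fixed number of objectives, using equal allocation. One might conclude that additional objectives are nearly free and that adaptivity has little to offer in the worst case. Both conclusions fail once returned points must be close to Pareto points.

### 1.3 Contributions

We first give a filter whose two-sided Hausdorff error is bounded by a one-sided coverage modulus, which vanishes on every compact image set (Theorem 1). Its only input besides the estimates is their error level. Hence, equal allocation can be made strongly consistent for $\mathcal P$ without a separation assumption (Corollary 1). This conclusion holds neither uniformly over problems nor in the decision space (Proposition 1).

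Our main results give upper and lower bounds, matching up to logarithms, for two guarantees that *can* hold uniformly. Theorem 2 retains the exclusion error of Ondes and Hunter and restores the Hausdorff inclusion error. Theorem 3 restores both sides of the Hausdorff distance, with the target restricted to Pareto points having bounded trade-offs. Table 1 summarizes the exponents.

**Table 1.** Exponent of $1/\tau$ in the simulation budget for $d\ge2$, where $s=\min\{d-1,q\}$.

| Requirement at tolerance $\tau$ | Exponent |
|---|---|
| Exclusion–inclusion gap (upper bound of Ondes and Hunter) | $q+2$ |
| Exclusion error and Hausdorff inclusion error | $2q+3$ |
| Hausdorff distance, bounded trade-offs | $(q+2)(s+1)-s\min\{1,\frac{q+2}{d-1}\}$ |
| The same, nonadaptive designs | $(q+2)(s+1)$ |
| Hausdorff distance to $\mathcal P$ | no finite uniform budget |

### 1.4 Notation and Terminology

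Unsubscripted norms are infinity norms. We write $v\leqq v'$ for the componentwise order, $\mathbf 1$ for the vector of ones, $e_k$ for the $k$th unit vector, and $\mu(v):=d^{-1}\sum_kv_k$. Let $\mathbb D(y,\mathcal B):=\inf_{z\in\mathcal B}\|y-z\|$, $\mathbb D(\mathcal A,\mathcal B):=\sup_{y\in\mathcal A}\mathbb D(y,\mathcal B)$, and $\mathbb H(\mathcal A,\mathcal B):=\max\{\mathbb D(\mathcal A,\mathcal B),\mathbb D(\mathcal B,\mathcal A)\}$. A set $\mathcal S$ has nondominated subset $\mathcal S_N$ and upper image $\mathcal S^\uparrow:=\operatorname{cl}(\mathcal S+\mathbb R^d_{\geqq})$. If $\mathcal S$ is compact and $y\in\mathcal S$, then some $y^*\in\mathcal S_N$ satisfies $y^*\leqq y$.

The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $d$, $q$, and the confidence requirement $\alpha\in(0,1/2)$.

## 2 MOSO Problem Context

We minimize $f(x)=\mathbb E[F(x,\xi)]\in\mathbb R^d$ over $x\in\mathcal X$, where $d\ge2$. The image set is $\mathcal Y:=f(\mathcal X)$, the Pareto set is $\mathcal P:=\mathcal Y_N$, and the efficient set is $\mathcal E:=f^{-1}(\mathcal P)$.

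**Assumption 1.** *The following hold:*

1. *$\mathcal X=[0,1]^q$ and $\|f(x)-f(x')\|\le\|x-x'\|$ for all $x,x'\in\mathcal X$.*
2. *A replication at $x$ returns $f(x)+Z$, where $\mathbb E[\exp(tZ_k)\mid\text{past}]\le\exp(t^2/2)$ for all $k$ and $t\in\mathbb R$.*

A *procedure* with budget $b$ takes at most $b$ replications, at points that may depend on earlier output and on internal randomization. It returns a nonempty finite set $\hat{\mathcal E}\subset\mathcal X$. The *minimax budget* for a requirement is the least $b$ for which some procedure meets it with probability at least $1-\alpha$ on every problem satisfying Assumption 1. All our lower bounds hold already for independent standard normal errors.

Our algorithms operate on closed dyadic subcubes of $\mathcal X$. To *simulate* a cube $K$ with center $x_K$ and side $u_K$ is to compute the average $\hat f_K$ of $n(u_K)$ replications at $x_K$, where
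$$n(u):=\big\lceil 8u^{-2}\ln\big(4d\,\alpha^{-1}u^{-(q+1)}\big)\big\rceil .$$
No cube is simulated twice. Let $\mathcal G$ be the event that
$$\|\hat f_K-f(x)\|\le u_K\quad\text{for every simulated }K\text{ and every }x\in K. \tag{1}$$
The sampling error of a cube of side $u$ exceeds $u/2$ with probability at most $\alpha u^{q+1}/2$, and there are $u^{-q}$ such cubes. Summing over $u=1,1/2,\ldots$ gives $\mathbb P(\mathcal G)\ge1-\alpha$. The upper bounds use the error model only through this inequality.

## 3 Recovering the Pareto Set on Every Problem

### 3.1 A Hausdorff-Consistent Filter

For a nonempty compact $\mathcal Y\subset\mathbb R^d$, define the *coverage modulus*
$$\omega(\delta):=\sup\{\mathbb D(\mathcal Y_N,\mathcal Y'_N):\ \mathcal Y'\text{ nonempty and compact},\ \mathbb H(\mathcal Y,\mathcal Y')\le\delta\}.$$
This is the worst coverage error of the usual rule, which returns the estimated nondominated points. It contains no inclusion term.

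Given a finite set of estimates $\mathcal Z$ and an error level $\delta>0$, let
$$R(z):=\delta+\max\{\|w-z\|:\ w\in\mathcal Z,\ w\leqq z+2\delta\mathbf 1\},$$
$$\mathcal Z^*:=\{z\in\mathcal Z:\ R(z)\le R(z')+\tfrac12\|z-z'\|\text{ for all }z'\in\mathcal Z\}. \tag{2}$$
The radius $R(z)$ is an observable bound on the distance from $z$ to the Pareto set. The filter discards $z$ when a nearby point has a much smaller radius. This selection has the form of Ekeland's (1974) variational principle and takes $O(d|\mathcal Z|^2)$ operations.

**Theorem 1 (Hausdorff Error from the Coverage Modulus).** *Let $\mathcal Y\subset\mathbb R^d$ be nonempty and compact.*

1. *If $\mathcal Z$ is finite and $\mathbb H(\mathcal Z,\mathcal Y)\le\delta$, then $\mathbb H(\mathcal Z^*,\mathcal Y_N)\le5\omega(4\delta)+2\delta$.*
2. *$\omega(\delta)\to0$ as $\delta\to0$.*

*Proof.* For Part 1, write $\omega=\omega(4\delta)$. We establish two claims.

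First, every $z\in\mathcal Z$ has a point $y^*\in\mathcal Y_N$ within distance $R(z)$. Choose $y\in\mathcal Y$ within $\delta$ of $z$, then $y^*\in\mathcal Y_N$ with $y^*\leqq y$, and then $w\in\mathcal Z$ within $\delta$ of $y^*$. Since $w\leqq z+2\delta\mathbf 1$, we have $\|y^*-z\|\le R(z)$.

Second, every $y^*\in\mathcal Y_N$ has a point $z\in\mathcal Z$ with
$$\|z-y^*\|\le\omega\quad\text{and}\quad R(z)\le2\omega+\delta. \tag{3}$$
Let $\mathcal U=\{z\in\mathcal Z:\|z-y^*\|\le\omega\}$ and $\mathcal Y'=(\mathcal Z\setminus\mathcal U)\cup(\mathcal U+3\delta\mathbf 1)$. Because $\mathbb H(\mathcal Y,\mathcal Y')\le4\delta$ and $\mathcal Y'$ is finite, some $y'\in\mathcal Y'_N$ is within $\omega$ of $y^*$. It cannot belong to $\mathcal Z\setminus\mathcal U$, so $y'=z+3\delta\mathbf 1$ with $z\in\mathcal U$. A point $w\in\mathcal Z\setminus\mathcal U$ with $w\leqq z+2\delta\mathbf 1$ would dominate $y'$. Hence, all points in the definition of $R(z)$ lie in $\mathcal U$, and (3) follows.

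To bound the coverage error, fix $y^*$, take $z$ from (3), and let $z^\circ$ minimize $R(\cdot)+\frac12\|\cdot-z\|$ over $\mathcal Z$. The triangle inequality gives $z^\circ\in\mathcal Z^*$, and comparison with $z$ gives $\|z^\circ-z\|\le2R(z)$. Thus, $\|z^\circ-y^*\|\le5\omega+2\delta$.

To bound the inclusion error, let $z^\circ\in\mathcal Z^*$. Take $y^*$ within $R(z^\circ)$ of $z^\circ$, and take $z$ from (3). Then (2) gives $R(z^\circ)\le2\omega+\delta+\frac12(R(z^\circ)+\omega)$, so $R(z^\circ)\le5\omega+2\delta$.

If Part 2 fails, there exist $\epsilon>0$, points $y_i\in\mathcal Y_N$, and compact sets $\mathcal Y^i$ with $\delta_i:=\mathbb H(\mathcal Y,\mathcal Y^i)\to0$ and $\mathbb D(y_i,\mathcal Y^i_N)>2\epsilon$. Since $\mathcal Y_N$ is totally bounded, we may assume that all $y_i$ are within $\epsilon$ of one $y^*\in\mathcal Y_N$. Choose $z_i\in\mathcal Y^i_N$ with $z_i\leqq y^*+\delta_i\mathbf 1$. Every limit point of $(z_i)$ lies in $\mathcal Y$ and is $\leqq y^*$, so it equals $y^*$. This contradicts $\|z_i-y^*\|>\epsilon$. $\square$

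Theorem 1 uses only compactness of the image, so it also covers integer and mixed-integer problems. Moreover, the modulus is unavoidable in the following sense. If $\mathbb H(\mathcal Y,\mathcal Y')\le\delta$, take a finite $\delta/2$-net of the midpoints of pairs $(y,y')\in\mathcal Y\times\mathcal Y'$ with $\|y-y'\|\le\delta$. It is within $\delta$ of both sets, and any rule given this input errs by at least $\frac12\mathbb D(\mathcal Y_N,\mathcal Y'_N)$ on one of them.

**Corollary 1 (Strong Consistency Without Separation).** *Let Assumption 1 hold. For $\delta=2^{-i}$, simulate all cubes of side $\delta$ using $\alpha=\delta$, and return the centers whose estimates pass the filter (2). The budget $b$ satisfies $\delta=\Theta((b/\ln b)^{-1/(q+2)})$, and w.p.1, for all large $i$,*
$$\mathbb H(\mathcal P,f(\hat{\mathcal E}))\le5\omega(4\delta)+3\delta\to0 .$$

*Proof.* The budget is $\delta^{-q}n(\delta)$. On $\mathcal G$, Theorem 1 applies, and replacing estimates by true values adds at most $\delta$. The failure probabilities $2^{-i}$ are summable, so the Borel–Cantelli lemma gives the result. $\square$

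**Example 1.** Consider $f(x)=x$ on $[0,1]^2$ with independent normal errors, one of the test problems of Ondes and Hunter (2026). The usual rule returns the estimated minimizer of $f_2$, whose first coordinate is uniform over the grid columns by symmetry. Its Hausdorff error is therefore at least $1/2$ with probability at least $1/2$, at every budget. Here $\omega(\delta)\le\delta$, so on $\mathcal G$, the filter applied to the same data has error at most $23\delta$.

### 3.2 Limits of Consistent Recovery

Two natural strengthenings of Corollary 1 are false. The proof appears in Appendix A.2. Part 1 reflects a familiar instability at ties; see Xu (2026) for a recent two-arm example.

**Proposition 1 (No Uniform Rate and No Decision-Space Consistency).**

1. *For every budget and every procedure, $\sup_f\mathbb P\{\mathbb H(\mathcal P,f(\hat{\mathcal E}))>1/20\}\ge1/2$.*
2. *No sequence of finite-budget procedures has $\mathbb H(\mathcal E,\hat{\mathcal E})\to0$ in probability on every problem satisfying Assumption 1.*

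## 4 Minimax Budgets for True Pareto Optimality

By Proposition 1, a uniform guarantee must concede something. Both of the following guarantees concede only on coverage: every returned point must be within $\tau$ of a true Pareto point.

### 4.1 Restoring the Hausdorff Inclusion Error

Let $b_{\rm EI}(\varepsilon,\tau)$ be the minimax budget for the requirement
$$\mathbb D(\mathcal P^\uparrow,f(\hat{\mathcal E})^\uparrow)\le\varepsilon\quad\text{and}\quad\mathbb D(f(\hat{\mathcal E}),\mathcal P)\le\tau. \tag{4}$$
The first quantity is the exclusion error of Ondes and Hunter. It is at most $\varepsilon$ exactly when every $y\in\mathcal Y$ has a returned $x$ with $f(x)\leqq y+\varepsilon\mathbf 1$.

**Theorem 2 (The Cost of Hausdorff Inclusion).** *Let $d\ge2$ and $\Psi:=\tau^{-(q+2)}+\varepsilon^{-(q+2)}\tau^{-(q+1)}$. For all $\varepsilon,\tau\in(0,c)$,*
$$c\,\Psi\le b_{\rm EI}(\varepsilon,\tau)\le C\,\Psi\ln^2\frac1{\varepsilon\tau}.$$

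With $\varepsilon=\tau$, the optimal rate is $b^{-1/(2q+3)}$ up to logarithms. With one objective, (4) is an optimality gap requirement and the rate is $b^{-1/(q+2)}$. The loss occurs because an improvement of order $\varepsilon\tau$ on one objective can eliminate a stretch of length $\tau$ from a front of slope $\varepsilon$. Searching all of $\mathcal X$ at this resolution costs $(\varepsilon\tau)^{-(q+2)}$. The theorem shows that a fraction of order $\tau$ of this search is necessary and sufficient.

### 4.2 Restoring Both Sides Under Bounded Trade-Offs

For $\theta\in[0,1]$, let $M_\theta(v):=\max_kv_k+\theta\mu(v)$. We say that $w$ *$\theta$-dominates* $z$ if $w\ne z$ and $M_\theta(w-z)\le0$. That is, no objective worsens by more than $\theta$ times the average improvement. Let $\mathcal P_\theta$ contain the points of $\mathcal Y$ that no point of $\mathcal Y$ $\theta$-dominates. These are the properly Pareto optimal points with a prescribed trade-off bound (Wierzbicki 1986).

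The function $M_\theta$ is subadditive, monotone, and $(1+\theta)$-Lipschitz. Since $\min_kv_k\ge d\mu(v)-(d-1)M_0(v)$, we have $\|v\|\le d(|M_0(v)|+|\mu(v)|)$. Together with $\mu\le M_0$, this gives
$$\|v\|\le d\big(|M_\theta(v)|+2|\mu(v)|\big),\qquad M_\theta(v)\le0\ \Rightarrow\ \|v\|\le-2d\mu(v). \tag{5}$$
For $y\in\mathcal Y$, a minimizer of $\mu$ over $\{w\in\mathcal Y:M_\theta(w-y)\le0\}$ belongs to $\mathcal P_\theta$. If $y\in\mathcal P$, these minimizers converge to $y$ as $\theta\downarrow0$. Thus, $\mathcal P_\theta\subseteq\mathcal P_0=\mathcal P$, and total boundedness gives $\mathbb H(\mathcal P_\theta,\mathcal P)\to0$ (cf. Henig 1982).

Fix $\sigma\in(0,1]$. Let $b_{\rm H}(\tau)$ be the minimax budget for returning a value $\theta\in[0,\sigma]$ and a set $\hat{\mathcal E}$ such that
$$\mathbb H(\mathcal P_\theta,f(\hat{\mathcal E}))\le\tau. \tag{6}$$
Let $b^{\rm na}_{\rm H}(\tau)$ be the corresponding budget for *nonadaptive* procedures, which choose $\theta$ and all design points before seeing any output. Define
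$$s:=\min\{d-1,q\},\qquad\lambda:=\min\Big\{1,\frac{q+2}{d-1}\Big\},\qquad\chi:=(q+2)(s+1)-s\lambda .$$

**Theorem 3 (The Cost of Hausdorff Recovery).** *Let $d\ge2$, and let $C$ also depend on $\sigma$. For all $\tau\in(0,c)$, the following hold.*

1. *Adaptive sampling: $c\,\tau^{-\chi}\le b_{\rm H}(\tau)\le C\,\tau^{-\chi}\ln^2(1/\tau)$, where*
$$\chi=\begin{cases}d(q+1)+1,&d\le q+1,\\ (q+1)^2+1,&q+1\le d\le q+3,\\ (q+2)\big(q+1-\frac q{d-1}\big),&d\ge q+3.\end{cases}$$
2. *Nonadaptive sampling: $c\,\tau^{-(q+2)(s+1)}\le b^{\rm na}_{\rm H}(\tau)\le C\,\tau^{-(q+2)(s+1)}\ln(1/\tau)$.*

The lower bound in Part 1 holds even though the procedure may select $\theta$ after simulating. The upper bound needs much less freedom: on each problem, it holds for all but an arbitrarily small fraction of prescribed values of $\theta$ (Proposition 2). For $q=2$ and $d=2,\ldots,6$, the exponents are $7,10,10,10,10.4$, compared with $4$ for the exclusion–inclusion gap.

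The three regimes have a geometric explanation. A front has up to order $\tau^{-s}$ pieces of size $\tau$, each of which leaves $\mathcal P_\theta$ at its own critical value of $\theta$. The number of pieces stops growing at $d=q+1$. When $d>q+3$, a second difficulty takes over. The pieces can be packed so closely in objective space that a single large region of $\mathcal X$ nearly dominates all of them.

## 5 Algorithms Attaining the Minimax Budgets

We now prove the upper bounds in Theorems 2 and 3. The lower bounds appear in Appendix A. Both algorithms refine a hierarchical partition, as in Kleinberg et al. (2008) and Nika et al. (2025). They differ from those methods in what they certify and where they refine.

### 5.1 Certifying Proximity to the Pareto Set

Let $\rho$ be the largest power of two not exceeding $\tau/(10d)$, and call the dyadic cubes of side $\rho$ *base cubes*. Let $\mathcal K$ be a finite cover of $\mathcal X$ by simulated cubes of side at most $\rho$. A cube $K\in\mathcal K$ is

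- *refuted* if some $K'\in\mathcal K$ has $M_\theta(\hat f_{K'}-\hat f_K)<-(1+\theta)(u_K+u_{K'})$;
- *certified* if every $K'\in\mathcal K$ with $\mu(\hat f_K-\hat f_{K'})\ge3\rho$ has $M_\theta(\hat f_{K'}-\hat f_K)>(1+\theta)(u_K+u_{K'})$.

**Lemma 1 (Validity of the Tests).** *On $\mathcal G$, let $x\in K\in\mathcal K$. If $K$ is refuted, then $f(x)\notin\mathcal P_\theta$. If $K$ is certified, then $\mathbb D(f(x),\mathcal P_\theta)\le\tau$.*

*Proof.* By (1), for $x'\in K'\in\mathcal K$,
$$|M_\theta(\hat f_{K'}-\hat f_K)-M_\theta(f(x')-f(x))|\le(1+\theta)(u_K+u_{K'}). \tag{7}$$
The first claim follows. For the second, choose $x'$ with $f(x')\in\mathcal P_\theta$ and $M_\theta(f(x')-f(x))\le0$, and choose $K'\ni x'$. By (7) and certification, $\mu(\hat f_K-\hat f_{K'})<3\rho$. Hence, $\mu(f(x)-f(x'))<5\rho$, and (5) gives $\|f(x)-f(x')\|\le10d\rho\le\tau$. $\square$

### 5.2 Refinement Near Shifted Thresholds

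Algorithm 1 resolves the objectives finely only near a set of thresholds. It combines an objective-space grid (Papadimitriou and Yannakakis 2000) with the shifting technique of Hochbaum and Maass (1985).

---
**Algorithm 1** Refinement near shifted thresholds

**Input:** Tolerances $\varepsilon,\tau$

1. Set $\theta=0$. Let $\eta$ be the largest power of two not exceeding $\varepsilon/3$, and let $\delta=\eta\rho/8$.
2. Repeat Steps 3–5 independently $I=\lceil\log_2((2+1/\eta)^d/\alpha)\rceil$ times.
3. Draw $\zeta$ uniformly from $[0,\eta]$. Let $\mathcal K$ consist of all base cubes, and simulate them.
4. While some $K\in\mathcal K$ with $u_K>\delta$ has an interval $[\hat f_{K,k}-u_K,\hat f_{K,k}+u_K]$ meeting $\zeta+\eta\mathbb Z$, replace $K$ by its $2^q$ children and simulate them.
5. Add the centers of the certified cubes of $\mathcal K$ to $\hat{\mathcal E}$.
---

*Proof of the upper bound in Theorem 2.* Work on $\mathcal G$. Lemma 1 gives the inclusion requirement.

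For exclusion, round each point of $\mathcal Y$ up to the lattice $\eta\mathbb Z^d$. Since $\mathcal Y$ has diameter at most one, this produces at most $(2+1/\eta)^d$ reference points. Fix one, say $y$, and for $t\ge0$ define
$$\phi(t):=\min\{\mu(z):z\in\mathcal Y,\ z\leqq y+t\mathbf 1\}.$$
This function is nonincreasing and varies by at most one. Therefore,
$$\int_\eta^{2\eta}[\phi(t-2\delta)-\phi(t+2\delta)]\,dt\le4\delta .$$
Set $t=\eta+\zeta$. By Markov's inequality, with probability at least $1-4\delta/(\eta\rho)=1/2$,
$$\phi(t-2\delta)-\phi(t+2\delta)<\rho. \tag{8}$$
Thus, with probability at least $1-\alpha$, every reference point satisfies (8) in some repetition.

Consider such a repetition. Each final cube $K$ either has side $\delta$ or has intervals that miss all thresholds, including $y_k+t$. In both cases, for $x\in K$,
$$\begin{aligned}f_k(x)\le y_k+t-2\delta\ &\Rightarrow\ \hat f_{K,k}+u_K\le y_k+t,\\ f_k(x)>y_k+t+2\delta\ &\Rightarrow\ \hat f_{K,k}-u_K>y_k+t.\end{aligned} \tag{9}$$
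Let $f(x)$ attain $\phi(t-2\delta)$, and let $K\ni x$ be a final cube. If $\mu(\hat f_K-\hat f_{K'})\ge3\rho$, then (8) gives
$$\mu(f(x_{K'}))\le\mu(f(x))-\rho<\phi(t+2\delta).$$
Hence, $f_k(x_{K'})>y_k+t+2\delta$ for some $k$, and (9) gives $\hat f_{K',k}-\hat f_{K,k}>u_K+u_{K'}$. So $K$ is certified. By (1) and (9), its center satisfies $f(x_K)\leqq y+2\eta\mathbf 1$. The exclusion error is therefore at most $3\eta\le\varepsilon$.

For the budget, let $\Lambda=\ln(1/(\varepsilon\tau))$. A cube of side $u$ is split only if some $f_k(x_K)$ is within $2u$ of $\zeta+\eta\mathbb Z$. This event depends only on $\zeta$ and has probability at most $4du/\eta$. Splitting costs at most $C\Lambda u^{-2}$. Thus, on $\mathcal G$, the cost of a repetition is bounded by a function of $\zeta$ whose mean is at most
$$C\Lambda\Big(\rho^{-(q+2)}+\sum_{\text{dyadic }u>\delta}u^{-q}\,\frac u\eta\,u^{-2}\Big)\le C\Lambda\big(\rho^{-(q+2)}+\eta^{-1}\delta^{-(q+1)}\big)\le C\Lambda\Psi .$$
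Since $I\le C\Lambda$, Markov's inequality lets us truncate the algorithm at $C\Lambda^2\Psi$ replications with additional failure probability $\alpha$. The total failure probability is at most $3\alpha$. Running the algorithm with $\alpha/3$ completes the proof. $\square$

### 5.3 Refinement Near Undecided Trade-Offs

Algorithm 2 maintains a set $\mathcal A$ of undecided, or *active*, base cubes. The error it allows on a cube is proportional to that cube's objective-space distance from the active ones.

---
**Algorithm 2** Refinement near undecided trade-offs

**Input:** A tolerance $\tau$ and a trade-off parameter $\theta\in[0,1]$

1. Simulate all base cubes and place them in $\mathcal A$.
2. For rounds $t=1,2,\ldots$, while $\mathcal A\neq\emptyset$, set $\gamma_t=2^{-t}$ and perform Steps 3–5.
3. For every base cube $B$, active or not, set $D_B=\rho+\min_{A\in\mathcal A}\|\hat f_B-\hat f_A\|$. Divide $B$ into dyadic cubes of the largest side not exceeding $\min\{\rho,\gamma_tD_B/(108d)\}$. Simulate these cubes, which form the cover $\mathcal K$.
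4. Add the centers of the certified cubes of $\mathcal K$ to $\hat{\mathcal E}$.
5. Remove $A$ from $\mathcal A$ if all its subcubes in $\mathcal K$ are refuted, or if some certified $K$ has $\|\hat f_K-\hat f_A\|\le3\rho$.
---

The analysis assigns a critical value of $\theta$ to each small region of the objective space, in the spirit of the isolation lemma of Mulmuley et al. (1987). For $z\in\mathcal Y$, let
$$\vartheta(z):=\inf\Big\{\frac{M_0(w-z)}{\mu(z-w)}:\ w\in\mathcal Y,\ \mu(z-w)\ge\rho\Big\},$$
where $\inf\emptyset=\infty$. Partition $\mathbb R^d$ into the half-open *cells* of the lattice $\rho\mathbb Z^d$. For a cell $Q$ meeting $\mathcal Y$, let $\vartheta_Q:=\sup_{z\in Q\cap\mathcal Y}\vartheta(z)$. Define
$$\mathcal Q:=\{Q:\vartheta_Q\ge-1/2\},\qquad\mathcal Q_t(\theta):=\{Q\in\mathcal Q:|\vartheta_Q-\theta|\le\gamma_t\}.$$
The values $\vartheta_Q$ depend on neither $\theta$ nor the simulation output.

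**Lemma 2 (Undecided Cubes Are Nearly Critical).** *On $\mathcal G$, if $A$ remains active after round $t$, then $f(A)$ meets a cell of $\mathcal Q_t(\theta)$. This holds whatever the active set at the start of the round.*

*Proof.* Let $x\in K\in\mathcal K$ satisfy $\|f(x)-\hat f_A\|\le2\rho$, let $x'\in K'\in\mathcal K$, and set $v=f(x')-f(x)$. Suppose $a:=-\mu(v)\ge\rho$, and let $\kappa=M_0(v)/a$, so that $M_\theta(v)=a(\kappa-\theta)$. The base cubes $B\supseteq K$ and $B'\supseteq K'$ satisfy $D_B\le4\rho$ and $D_{B'}\le4\rho+\|v\|$. Since $\|v\|\ge\rho$,
$$4(u_K+u_{K'})\le\frac{4\cdot9\gamma_t\|v\|}{108d}=\frac{\gamma_t\|v\|}{3d}.$$
If $|\kappa-\theta|>\gamma_t$, then $a<|M_\theta(v)|/\gamma_t$, and (5) gives $\|v\|<3d|M_\theta(v)|/\gamma_t$. Therefore,
$$|\kappa-\theta|>\gamma_t\ \Rightarrow\ |M_\theta(v)|>4(u_K+u_{K'}). \tag{10}$$

Since $A$ remains active, it has an unrefuted subcube. Let $x$ be its center, and let $Q\ni f(x)$. If $\vartheta(f(x))<\theta-\gamma_t$, then some $x'$ has $a\ge\rho$ and $\kappa<\theta-\gamma_t$. By (10) and (7), the subcube would be refuted. Hence, $\vartheta_Q\ge\theta-\gamma_t\ge-1/2$.

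Suppose $\vartheta_Q>\theta+\gamma_t$. Choose $\tilde x$ with $f(\tilde x)\in Q$ and $\vartheta(f(\tilde x))>\theta+\gamma_t$, and choose $K\ni\tilde x$. Then $\|f(\tilde x)-\hat f_A\|\le2\rho$. For every $K'$ with $\mu(\hat f_K-\hat f_{K'})\ge3\rho$, the pair $(\tilde x,x_{K'})$ has $a\ge\rho$, and thus $\kappa>\theta+\gamma_t$. By (10) and (7), $K$ is certified. Since $\|\hat f_K-\hat f_A\|\le3\rho$, Step 5 removes $A$, a contradiction. $\square$

**Lemma 3 (Counting Cells).** *For $y\in\mathbb R^d$ and $r\ge\rho$, at most $C(r/\rho)^{d-1}$ cells $Q\in\mathcal Q$ satisfy $\mathbb D(y,Q)\le r$. Further, $|\mathcal Q|\le N:=\lceil C\rho^{-s}\rceil$.*

*Proof.* Suppose $w\in Q\cap\mathcal Y$ and $z\in(Q+j\rho\mathbf 1)\cap\mathcal Y$ for an integer $j\ge4$. Every coordinate of $z-w$ lies between $(j-1)\rho$ and $(j+1)\rho$, so $\vartheta(z)\le-(j-1)/(j+1)\le-3/5$. Thus, each diagonal chain $\{Q+j\rho\mathbf 1:j\in\mathbb Z\}$ contains at most four cells of $\mathcal Q$. A cubical block of $L^d$ cells meets at most $dL^{d-1}$ chains, which proves the first claim.

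Taking $y\in\mathcal Y$ and $r=1$ gives $|\mathcal Q|\le C\rho^{-(d-1)}$. The image of each base cube meets at most $2^d$ cells, so also $|\mathcal Q|\le2^d\rho^{-q}$. $\square$

**Proposition 2 (Budget for a Prescribed Trade-Off Bound).** *Let Assumption 1 hold and $\tau,\beta\in(0,1/2)$. There is a set $\mathcal T\subset[0,1]$ of Lebesgue measure at most $\beta$, depending only on $f,\tau,\beta$, such that the following hold on $\mathcal G$.*

1. *For every $\theta\in[0,1]$, if Algorithm 2 stops, then (6) holds.*
2. *For every $\theta\notin\mathcal T$, it stops within $C\beta^{-(q+2)}\tau^{-\chi}\ln^2(1/(\beta\tau))$ replications.*

*Proof.* For Part 1, Lemma 1 bounds the inclusion error. If $f(x^*)\in\mathcal P_\theta$, no cube containing $x^*$ is refuted. A base cube containing $x^*$ must therefore be removed by a certified $K$, and then $\|f(x^*)-f(x_K)\|\le5\rho\le\tau$.

For Part 2, let $T$ be the first index with $\gamma_T\le\beta/(4N)$. The set of $\theta$ with $\mathcal Q_T(\theta)\ne\emptyset$ has measure at most $2\gamma_TN\le\beta/2$. For all other $\theta$, Lemma 2 shows that the algorithm stops by round $T$. Through that round, all sides are at least $c\beta\rho/N$, so $n(u)\le C\Lambda u^{-2}$ with $\Lambda=\ln(1/(\beta\tau))$.

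Dividing a base cube into cubes of side $u$ costs at most $C\Lambda\rho^qu^{-(q+2)}$. Round 1 therefore costs at most $C\Lambda\rho^{-(q+2)}$. In round $t+1$, apply Lemma 2 to the active cube attaining the minimum in $D_B$. This gives $Q\in\mathcal Q_t(\theta)$ with $\rho+\mathbb D(f(x_B),Q)\le3D_B$. Hence, round $t+1$ costs at most
$$C\Lambda\Big(\rho^{-(q+2)}+\gamma_t^{-(q+2)}\sum_{Q\in\mathcal Q_t(\theta)}W_Q\Big),\qquad W_Q:=\rho^q\sum_B\big(\rho+\mathbb D(f(x_B),Q)\big)^{-(q+2)}. \tag{11}$$

By Lemma 3, the $j$th nearest cell $Q\in\mathcal Q$ to any point $y$ satisfies $\rho+\mathbb D(y,Q)\ge c\rho j^{1/(d-1)}$. There are $\rho^{-q}$ base cubes, so
$$\sum_{Q\in\mathcal Q}W_Q\le C\rho^{-(q+2)}\sum_{j=1}^Nj^{-\lambda}\le C\Lambda\rho^{-(q+2)}N^{1-\lambda}.$$
Let $V(\theta)=\sum_{t<T}\gamma_t^{-(q+2)}\sum_{Q\in\mathcal Q_t(\theta)}W_Q$. Each cell belongs to $\mathcal Q_t(\theta)$ for a set of $\theta$ of measure at most $2\gamma_t$. Therefore,
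$$\int_0^1V(\theta)\,d\theta\le C\gamma_T^{-(q+1)}\sum_{Q\in\mathcal Q}W_Q\le C\Lambda\beta^{-(q+1)}N^{q+2-\lambda}\rho^{-(q+2)}\le C\Lambda\beta^{-(q+1)}\tau^{-\chi}.$$
Outside a further set of measure $\beta/2$, $V(\theta)$ is at most $2/\beta$ times this integral. Summing (11), and using $T\le C\Lambda$ and $\chi\ge q+2$, gives the result. $\square$

*Proof of the upper bounds in Theorem 3.* Draw $\theta$ uniformly from $[0,\sigma]$, set $\beta=\alpha\sigma/2$, and simulate with $\alpha/2$ in place of $\alpha$. For Part 1, truncate Algorithm 2 at the budget in Proposition 2.

For Part 2, execute only Step 1 and round $T$. All base cubes are active, so $D_B=\rho$ and the cover is a fixed grid of side at least $c\rho/N$. The cost is at most $C\tau^{-(q+2)(s+1)}\ln(1/\tau)$. If $\mathcal G$ holds and $\mathcal Q_T(\theta)=\emptyset$, Lemma 2 leaves no active cube, and (6) follows as in Proposition 2 Part 1. $\square$

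## 6 Concluding Remarks

The Pareto set of every Lipschitz problem can be recovered in Hausdorff distance, and equal allocation suffices once the usual nondominance rule is replaced. Uniform guarantees are more expensive. The agreement between single-objective and multiobjective rates under the exclusion–inclusion gap depends on accepting nearly weakly nondominated points. When returned points must be near true Pareto points, the exponent becomes $2q+3$. When a Pareto set with bounded trade-offs must be matched on both sides, the exponent depends on the number of objectives.

Our bounds leave at most two logarithmic factors unresolved, and we have not optimized the dependence of the constants on $d$. The exponents for smoother objectives remain open.

## A Proofs of the Lower Bounds

Throughout, the errors are independent standard normal vectors. Let $P_f$ be the law of a procedure's observations and output under $f$, and let $X_i$ be its design points. The chain rule for relative entropy and Pinsker's inequality (see Lattimore and Szepesvári 2020, Chs. 14–15) give
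$$\mathrm{TV}(P_f,P_{f'})^2\le\tfrac14\,\mathbb E_f\sum_i\|f(X_i)-f'(X_i)\|_2^2. \tag{12}$$

### A.1 Problems with Hidden Improvements

We use the standard device of hiding a narrow dip in a flat region. Let $\mathcal S\subset\mathcal X$ be a finite union of disjoint *sites*. Each site is either a point or a *plateau*, meaning a closed box of volume $\nu$ whose sides are all at least $4\delta$. Let $h:\mathcal S\to\mathbb R^d$ be $\frac14$-Lipschitz and constant on each site. Define
$$f^\emptyset_k(x):=\min_{x'\in\mathcal S}\big\{h_k(x')+\tfrac14\|x-x'\|\big\}+\tfrac14\mathbb D(x,\mathcal S).$$
The first term is McShane's (1934) extension. Thus, $f^\emptyset$ is $\frac12$-Lipschitz, agrees with $h$ on $\mathcal S$, and satisfies $f^\emptyset(x)\geqq h(x')$ for a point $x'\in\mathcal S$ nearest to $x$.

Each plateau contains $H\ge\nu(8\delta)^{-q}$ cubes of side $4\delta$ with disjoint interiors. For a set $J$ of plateaus, construct $f^J$ from $f^\emptyset$ as follows. In each plateau of $J$, choose one of these cubes independently and uniformly, and subtract $\max\{0,\delta-\frac12\|x-x^\circ\|\}\mathbf 1$, where $x^\circ$ is its center. Then $f^J$ is 1-Lipschitz and $0\leqq f^\emptyset-f^J\leqq\delta\mathbf 1$.

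Let $\mathcal V_J$ be the set of site values, with those of the plateaus in $J$ lowered by $\delta\mathbf 1$. We have $\mathcal V_J\subseteq f^J(\mathcal X)\subseteq\mathcal V_J+\mathbb R^d_{\geqq}$. Hence, the set $\mathcal P_\theta$ of $f^J$ consists of the points of $\mathcal V_J$ that are not $\theta$-dominated within $\mathcal V_J$. Let $P_J$ be the average of $P_{f^J}$ over the random positions.

**Lemma 4 (Cost of Detecting an Improvement).**

1. *Let $J\subseteq J'$, and let $n$ be the expected number of replications in the plateaus of $J'\setminus J$ under $P_J$. Then $\mathrm{TV}(P_J,P_{J'})^2\le Cn\delta^{q+2}/\nu$.*
2. *For arbitrary $J,J'$, if an event has probability at least $1-\alpha$ under $P_J$ and at most $\alpha$ under $P_{J'}$, then $b\ge c\,\nu\,\delta^{-(q+2)}$.*

*Proof.* For Part 1, use the same positions in $J$ for both functions and apply (12). Under $f^J$, the design points are independent of the positions in $J'\setminus J$. A given point of such a plateau lies in the interior of the chosen cube with probability at most $1/H$. Averaging, with convexity of $\mathrm{TV}^2$, gives the bound $d\delta^2n/(4H)$. For Part 2, $\mathrm{TV}(P_J,P_{J'})\ge1-2\alpha$. Apply Part 1 to $(\emptyset,J)$ and $(\emptyset,J')$ with $n\le b$. $\square$

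### A.2 Proof of Proposition 1

For Part 1, take the plateau $[\frac12,1]^q$ with value $0$, and a point site at the origin with value $z=e_1/8-\delta e_2$, where $\delta<1/40$. Under $f^\emptyset$, the point $z$ is Pareto. If $J$ contains the plateau, then $\mathcal P=\{-\delta\mathbf 1\}$. Consider the event that some returned $x$ has $\|f^\emptyset(x)-z\|\le1/20$. Hausdorff error at most $1/20$ implies this event in the first case and its complement in the second. The two failure probabilities thus sum to at least $1-\mathrm{TV}(P_\emptyset,P_J)$, which tends to one as $\delta\to0$.

For Part 2, let $\mathcal H$ be the set of nonnegative 1-Lipschitz functions on $[0,1]$ that vanish on $[\frac12,1]$. It is complete under the supremum norm. For $g\in\mathcal H$, set
$$f(x)=(\min\{x_1,\tfrac12\},\,g(x_1),\,0,\ldots,0).$$
Let $\mathcal H_+$ contain those $g$ that are positive on $[0,\frac12)$. If $g\in\mathcal H_+$, every point with $x_1\ge\frac12$ is efficient. Otherwise, no such point is efficient.

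Let $p_i(g)$ be the probability that the $i$th procedure returns a point with $x_1>\frac34$. By (12), $p_i$ is continuous, and consistency would make it converge pointwise to the indicator of $\mathcal H_+$. The approximations $(1-\epsilon)g+\epsilon\max\{0,\frac12-x_1\}$ and $\max\{0,g-\epsilon\}$ show that $\mathcal H_+$ and its complement are both dense. The indicator is therefore nowhere continuous. This contradicts Baire's theorem that a pointwise limit of continuous real functions on a nonempty complete metric space has a point of continuity. $\square$

### A.3 Proof of the Lower Bound in Theorem 2

First, take the plateaus $[0,\frac13]^q$ and $[\frac23,1]^q$, both with value $0$, and let $\delta=2\tau$. If $J$ contains exactly one of them, then $\mathcal P=\{-2\tau\mathbf 1\}$, and (4) forces every returned point into that plateau. Lemma 4 gives $b\ge c\tau^{-(q+2)}$.

Second, let $\Delta=5\tau$, $N=\lfloor1/(8\Delta)\rfloor$, and $\delta=2\varepsilon/N$. For small $\varepsilon$ and $\tau$, we have $N\ge6$, $\delta\le\tau$, and $4\delta\le1/(2N)$. For $j=0,\ldots,N-1$, give the plateau $[j/N,(j+\frac12)/N]\times[0,1]^{q-1}$ the value
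$$w_j=j(\Delta e_1-\delta e_2).$$
Plateaus $j$ and $j'$ are at least $|j-j'|/(2N)$ apart, so these values are $\frac14$-Lipschitz.

Let $J$ contain either all even or all odd indices. Since $w_{j-1}-\delta\mathbf 1$ dominates $w_j$, every Pareto point has the form $w_j-\delta\mathbf 1$ with $j\in J$, except possibly $w_0$ in the odd case. If $f^J(x)$ is within $\tau$ of $w_j-\delta\mathbf 1$, then $|f_1^\emptyset(x)-j\Delta|\le2\tau$. Let $E$ be the event that some returned $x$ has $f^\emptyset_1(x)$ within $2\tau$ of an odd multiple of $\Delta$. In the even case, (4) rules out $E$.

In the odd case, the exclusion requirement gives a returned $x$ with $f^J_2(x)\le-(N-1)\delta+\varepsilon$. For some $j$, we have $f^J(x)\geqq w_j-\delta\mathbf 1$. Comparing second coordinates gives $j\ge N/2-2\ge1$. Thus, $f^J_1(x)\ge\Delta-\delta>\tau$, and $f^J(x)$ is not within $\tau$ of $w_0$. The inclusion requirement now implies $E$. Lemma 4 with $\nu=1/(2N)$ gives
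$$b\ge cN^{-1}\delta^{-(q+2)}\ge c\,\varepsilon^{-(q+2)}\tau^{-(q+1)}.\qquad\square$$

### A.4 Proof of the Lower Bounds in Theorem 3

It suffices to take $\sigma=1$. Let $\Delta=5\tau$. We construct problems with $N\ge2$ point sites, called *satellites*, and parameters $r\ge\Delta$ and $\delta=2r/N\le\tau$. The satellites have labels $j=1,\ldots,N$, and each is attached to a plateau. If satellite $j$ has value $z$ and its plateau has value $w$, we require:

(a) $\mu(z-w)=r$, $(z-w)_1=-j\delta$, and $(z-w)_k\ge0$ for $k\ge2$.

(b) For all $J$ and $\theta\in[0,1]$, the value in $\mathcal V_J$ of every other site, apart from that plateau, is at least $\Delta$ from $z$ and does not $\theta$-dominate $z$.

**Reduction to testing.** By (a),
$$M_\theta(w-z)=j\delta-\theta r,\qquad M_\theta(w-\delta\mathbf 1-z)\le(j-1)\delta-\theta r.$$
For the label $j(\theta):=\lfloor\theta r/\delta\rfloor+1\le N$, the first quantity is positive and the second is nonpositive. By (b), the value $z$ of satellite $j(\theta)$ belongs to $\mathcal P_\theta$ if and only if its plateau is not in $J$.

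Let $\theta$ be the returned value, and let $E$ be the event that some returned $x$ has $\|f^\emptyset(x)-z\|\le2\tau$. By (a) and (b), all other points of $\mathcal V_J$ are at least $5\tau$ from $z$. Therefore,
$$\text{if (6) holds, then }E\text{ occurs exactly when the plateau of satellite }j(\theta)\text{ is not in }J. \tag{13}$$
Comparing $J=\emptyset$ with the set of all plateaus, Lemma 4 gives
$$b\ge c\,\nu\,\delta^{-(q+2)}. \tag{14}$$

**Separate plateaus.** Let $r=\Delta$, $\Gamma=(2d+7)r$, $L=\lfloor1/(16(d+1)\Gamma)\rfloor$, and $N=L^s$. For each $a\in\{0,\ldots,L-1\}^s$, take the plateau
$$\prod_{i\le s}\big[a_i/L,(a_i+\tfrac14)/L\big]\times[0,1]^{q-s}\quad\text{with value}\quad w_a=\Gamma\sum_{i\le s}a_i(e_i-e_d).$$
Attach one satellite, located at the point whose first $s$ coordinates are $(a_i+\frac12)/L$ and whose other coordinates are zero. Assign labels by any bijection $a\mapsto j$, and give the satellite the value
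$$w_a-j\delta e_1+(dr+j\delta)e_d .$$
Property (a) holds.

Values with index $a$, lowered or not, lie within $(d+2)r$ of $w_a$, and their means lie in $[-\delta,r]$. For $a\ne a'$, the vector $(w_{a'}-w_a)/\Gamma$ is a nonzero integer vector with zero sum, so $M_0(w_{a'}-w_a)\ge\Gamma$. Hence, values $y,y'$ with different indices satisfy $M_0(y'-y)\ge3r$ and $M_\theta(y'-y)\ge r$, which proves (b).

Distinct sites with indices $a,a'$ are at least $\max\{1,\|a-a'\|\}/(4L)$ apart. Their values differ by at most $(d+1)\Gamma\max\{1,\|a-a'\|\}$, so $h$ is $\frac14$-Lipschitz. Here $\nu=\Theta(\tau^s)$ and $\delta=\Theta(\tau^{s+1})$, so $\delta\le\tau$ and $4\delta\le1/(4L)$ for small $\tau$. By (14), $b\ge c\tau^{s-(q+2)(s+1)}$. This proves Part 1 for $d\le q+3$.

**Nonadaptive procedures.** Use the same construction, for any $d\ge2$, with a uniformly random labeling and an independent, uniformly random set $J$. Condition on $\theta$ and the design, which are independent of both. The plateau $i$ of satellite $j(\theta)$ is then uniform among the $N$ plateaus. Let $n_i$ be the number of replications in it.

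Given the labeling, pair each $J\not\ni i$ with $J\cup\{i\}$. By (13) and Lemma 4 Part 1, the success probability is at most $\frac12+C(n_i\delta^{q+2}/\nu)^{1/2}$. Since $n_i$ has mean at most $b/N$, Jensen's inequality gives
$$b\ge cN\nu\delta^{-(q+2)}\ge c\tau^{-(q+2)(s+1)},$$
which proves Part 2.

**A shared plateau.** Let $d>q+3$, and set
$$L=\big\lfloor(64(d+2)\Delta)^{-q/(d-1)}\big\rfloor,\qquad N=L^{d-1},\qquad r=L\Delta,$$
so that $\delta=2\Delta L^{2-d}$. Take the single plateau $[\frac12,1]^q$ with value $0$. For $a\in\{0,\ldots,L-1\}^{d-1}$, attach a satellite with label $j(a)=1+\sum_ia_iL^{d-1-i}$ and value
$$z_a=\Big(-j(a)\delta,\ a_2\Delta,\ \ldots,\ a_{d-1}\Delta,\ dr+j(a)\delta-\Delta\sum_{i=2}^{d-1}a_i\Big).$$
Property (a) holds because $a_i\Delta\le r$.

All satellites have the same mean, so none $\theta$-dominates another. If $a\neq\tilde a$ differ in a coordinate $i\ge2$, then $\|z_a-z_{\tilde a}\|\ge\Delta$. Otherwise, the first coordinates of $z_a$ and $z_{\tilde a}$ differ by at least $2\Delta$. This proves (b). Further, $2a_1\Delta<j(a)\delta\le2(a_1+1)\Delta$, which gives
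$$\|z_a-z_{\tilde a}\|\le(d+2)\Delta\|a-\tilde a\|,\qquad\|z_a\|\le(d+2)r. \tag{15}$$

It remains to place the satellites. Write $a=(a',a'')$, where $a'$ contains the first $q$ coordinates. Let $m=\lceil L^{(d-1-q)/q}\rceil$, and let $\iota$ map the possible values of $a''$ injectively into $\{0,\ldots,m-1\}^q$. Place satellite $a$ at
$$x_a=4(d+2)\Delta\,\big(a'+2L\,\iota(a'')\big).$$
Considering $a''=\tilde a''$ and $a''\ne\tilde a''$ separately gives $\|x_a-x_{\tilde a}\|\ge4(d+2)\Delta\|a-\tilde a\|$. The coordinates of $x_a$ are at most $16(d+2)\Delta L^{(d-1)/q}\le\frac14$, so every satellite is at least $\frac14$ from the plateau.

As $\tau\to0$, we have $r\to0$ and $L\to\infty$. Thus, for small $\tau$, (15) shows that $h$ is $\frac14$-Lipschitz, and $\delta\le\tau$. Finally, $\nu=2^{-q}$ and $\delta=\Theta(\tau^{\,q+1-q/(d-1)})$. By (14), $b\ge c\tau^{-\chi}$, which completes Part 1. $\square$
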